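# ON ISERMANN'S THEOREM FOR ABSTRACT VECTOR OPTIMIZATION PROBLEMS AND POLYHEDRAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isermann's theorem says that every efficient solution of a finite-dimensional linear vector optimization problem is properly efficient. We prove that a separable Banach space has a normal ordering cone for which this theorem remains true if and only if the space has an equivalent polyhedral norm. The same separable spaces are characterized by the existence of a bounded convex body on which the theorem holds for every pair of linear criteria. Among ordering cones with polyhedral finite-dimensional sections, we characterize those for which the theorem holds. When the criterion space has dimension at least two, we also determine the admissible constraint cones. A sufficient condition for proper efficiency in convex problems with infinitely many criteria is derived, and examples show the role of the assumptions.

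*Mathematics Subject Classification.* 90C29, 90C48, 46B20, 46B40.

*Key words and phrases.* vector optimization problem, properly efficient solution, Isermann's theorem, Stiemke's alternative, polyhedral Banach space.

## 1. Introduction

A properly efficient solution of a convex vector optimization problem minimizes a strictly positive combination of the criteria. An efficient solution need not do so. Isermann ([13]) proved that the two notions agree for linear problems with finitely many variables, constraints and criteria. Strictly positive weights therefore describe the whole efficient set of such a problem.

Boţ, Grad and Wanka ([5]) proved the corresponding statement for every pointed closed convex ordering cone in $\mathbb R^p$. Luan ([20]) studied the scalarization of efficient solutions in locally convex spaces, for orders defined by finitely many linear inequalities. Lee and Lee ([18]) considered convex problems whose criteria and constraints take values in arbitrary Banach spaces. They showed that an efficient solution is properly efficient if a certain cone of epigraphs of conjugate functions is closed, and they recovered Isermann's theorem from this result.

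For infinitely many criteria, counterexamples in particular spaces are well known. They occur in arbitrage theory ([17]), and Daniilidis, De Bernardi and Miglierina ([6]) recently found a convex problem in $\ell^2$ whose properly efficient points are not even dense among the efficient ones. Moreover, in every infinite-dimensional criterion space the closedness assumption of [18] fails for some linear problem (Example 6.1). These facts do not tell us in which Banach spaces Isermann's theorem itself can hold.

Our purpose is to answer this question. We call an ordering cone an *Isermann cone* if the theorem holds for it; Theorem 3.2 shows that several natural ways to make this precise are equivalent. The main result, Theorem 5.1, states that the following are equivalent for a separable Banach space $Y\ne\{0\}$:

* $Y$ contains a normal Isermann cone;
* $Y$ contains a bounded closed convex set with nonempty interior on which every efficient solution of every linear bicriteria problem is properly efficient;
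* $Y$ has an equivalent norm which is polyhedral in the sense of Klee ([16]).

Thus the theorem holds for suitable normal cones in $c_0$. It fails for every normal ordering cone in an infinite-dimensional reflexive space, in $L^1[0,1]$ and in $C[0,1]$. The proof uses a renorming criterion (Proposition 5.1) which extends Hájek's result ([12]) on separable spaces whose norm depends locally on finitely many coordinates.

We also characterize the individual Isermann cones among the cones with polyhedral finite-dimensional sections. For general cones, and for the existence of normal Isermann cones in nonseparable spaces, we obtain necessary conditions and sufficient conditions but no equivalence.

Section 2 contains definitions and lemmas. In Section 3 we find what Isermann's theorem requires of the ordering cone, the constraint cone and the feasible set. Section 4 gives the positive results for infinitely many criteria. The main theorem is proved in Section 5, and Section 6 contains examples.

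## 2. Preliminaries

Throughout, $X$, $Y$ and $Z$ are real Banach spaces. Linear and affine mappings are continuous, and cones contain the origin. For a cone $K\subset Y$ we write
$$K^+=\{\theta\in Y^*:\theta\ge 0\text{ on }K\},\qquad K^{+i}=\{\theta\in Y^*:\theta>0\text{ on }K\setminus\{0\}\}.$$
An *ordering cone* is a closed convex cone $K\neq\{0\}$ with $K^{+i}\ne\emptyset$. Such a cone is pointed. It is *normal* if there is $\gamma>0$ such that $\|y\|\le\gamma\|z\|$ whenever $y,\,z-y\in K$. From now on $K\subset Y$ is an ordering cone, and for $k\in K$ we put
$$N(k)=\{\theta\in K^+:\theta(k)=0\}=(K+\mathbb Rk)^+.$$

Let $T\subset Z$ be a closed convex cone. We study the problem
$$\textbf{(ACVP)}\qquad\text{Minimize}\quad f(x)\qquad\text{subject to}\quad x\in S:=\{x\in X:g(x)\in-T\},$$
where $f:X\to Y$ is continuous and $K$-convex, and $g:X\to Z$ is continuous and $T$-convex. The problem is *linear* if $f$ is linear and $g$ is affine. Sometimes a convex feasible set $S$ is given directly. For $a\in S$, the cone of feasible directions is $W_a=\mathbb R_+(S-a)$.

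A point $a\in S$ is *efficient* if $[f(S)-f(a)]\cap(-K)=\{0\}$. It is *properly efficient* if it minimizes $\theta f$ over $S$ for some $\theta\in K^{+i}$. By [18, Proposition 2.2], this agrees with the definition through dilating cones used there. The two solution sets are denoted by $Eff$ and $PrEff$. Clearly $PrEff\subset Eff$.

**Definition 2.1.** (1) $K$ is an *Isermann cone* if $Eff=PrEff$ whenever $S=X=\ell^2$ and $f$ is linear. Equivalently, for every linear $A:\ell^2\to Y$ with $A(\ell^2)\cap K=\{0\}$ there is $\theta\in K^{+i}$ with $\theta A=0$.

(2) A convex subset $C$ of a Banach space $M$ is *thick in $M$* if its affine hull is closed and of finite codimension in $M$, and $C$ has nonempty interior relative to this hull. That interior is denoted by $\operatorname{ri}C$.

(3) A set is *generalized polyhedral* if it is the intersection of a closed affine subspace with finitely many closed half-spaces.

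(4) A norm is *polyhedral* if the unit ball of every finite-dimensional subspace is a polytope. A space with an equivalent polyhedral norm is *isomorphically polyhedral*. A *boundary* of a norm is a subset $D$ of the dual unit ball such that every $y$ satisfies $u(y)=\|y\|$ for some $u\in D$.

We regard the whole space as an empty intersection of half-spaces. Two elementary facts will be used. First, a convex set containing a thick convex set is thick, since its affine hull is obtained by adjoining finitely many of its points. Second, a generalized polyhedral cone is the sum of a linear subspace and a finitely generated cone. This applies in particular to the cones $W_a$ of a generalized polyhedral set.

We recall two groups of known results.

**Lemma 2.1.** ([14], [18, Lemma 2.1]) *Let $X$ be reflexive, let $P$ be a closed convex cone in a Banach space, and let $G$ be a continuous $P$-convex mapping on $X$ with $G^{-1}(-P)\neq\emptyset$. If $u\in X^*$ and $u\le\alpha$ on $G^{-1}(-P)$, then $(u,\alpha)$ belongs to the weak\* closure of $\bigcup_{\lambda\in P^+}\operatorname{epi}(\lambda G)^*$.*

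**Lemma 2.2.** (i) ([19]) *A dual Banach space with a polyhedral dual norm is finite-dimensional.*

(ii) ([7], [8]) *An infinite-dimensional polyhedral Banach space contains an isomorphic copy of $c_0$. A polyhedral norm on a separable Banach space has a countable boundary.*

(iii) ([9], [12]; see [10, Corollary 13]) *If a Banach space has a boundary contained in a countable union of norm compact subsets of the dual unit ball, then it is isomorphically polyhedral.*

By a *planar image* of a set we mean its image under a linear mapping into $\mathbb R^2$. Mirkil ([21]) and Klee ([15]) proved that a finite-dimensional closed convex cone is polyhedral if all its planar images are closed. We need the following form of their theorem.

**Lemma 2.3.** *Let $W\subset X$ be a convex cone all of whose planar images are closed.*

(i) *If $u\in W^+$, $v\in X^*$ and $v\ge0$ on $W\cap\ker u$, then $v+tu\in W^+$ for all large $t$.*

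(ii) *For every linear $h:X\to\mathbb R^d$, the cone $h(W)$ is polyhedral. Hence all finite-dimensional sections of $W^+$ are polyhedral.*

*Proof.* (i) The closed planar cone $(u,v)(W)$ has finitely many generators $(u_j,v_j)$. Here $u_j\ge0$, and $v_j\ge 0$ if $u_j=0$. So $v_j+tu_j\ge0$ for all $j$ when $t$ is large.

(ii) Put $Q=h(W)$. The cones $Q$ and $\operatorname{cl}Q$ have the same planar images, so $\operatorname{cl}Q$ is polyhedral. Let $y\in\operatorname{cl}Q$. Choose $u\in Q^+$ such that $y$ is in the relative interior of the face $G=\operatorname{cl}Q\cap\ker u$. By (i), applied to $Q$, a functional which is nonnegative on $Q\cap\ker u$ is nonnegative on $G$. Thus the convex cone $Q\cap\ker u$ is dense in $G$, and so it contains $y$. Hence $Q=\operatorname{cl}Q$. The last assertion follows by taking polars. □

**Lemma 2.4.** *Let $\dim Y\ge2$, let $S\subset X$ be convex and let $a\in S$. If some planar image of $W_a$ is not closed, then $a\in Eff\setminus PrEff$ for some linear $f:X\to Y$.*

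*Proof.* Let $Q=(h_1,h_2)(W_a)$ and $q\in\operatorname{cl}Q\setminus Q$. Then $q$ is a nonzero boundary point of $\operatorname{cl}Q$. After a linear change of coordinates, $q=(-1,0)$ and $h_2\ge0$ on $W_a$. It follows that $Q\cap(-\mathbb R^2_+)=\{0\}$.

Take a two-dimensional subspace $Y_2\subset Y$ which meets $K\setminus\{0\}$. It has a basis $k,k'$ with $k\in K$ and $K\cap Y_2\subset\mathbb R_+k+\mathbb R_+k'$. Put $f(x)=h_1(x)k+h_2(x)k'$. Then $a$ is efficient. Since $-k\in\operatorname{cl}f(W_a)$, it is not properly efficient. □

The next lemma turns a sequence of vectors into a problem on $\ell^2$. A related use of injective operators on $\ell^2$ appears in [1].

**Lemma 2.5.** *Let $C\subset Y$ be a closed convex cone. Let $(y_n)$ be unit vectors such that no finite linear combination of them with a nonzero coefficient belongs to $C$. Then there are $\epsilon_n\in(0,2^{-n}]$ such that the compact operator $Ax=\sum_n\epsilon_nx_ny_n$ satisfies $Ax\notin C$ for all $x\in\ell^2\setminus\{0\}$.*

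*Proof.* The numbers
$$d_n=\min\Big\{\operatorname{dist}\Big(\sum_{j\le n}t_jy_j,\,C\Big):\max_{j\le n}|t_j|=1\Big\}$$
form a nonincreasing sequence in $(0,1]$. Put $\epsilon_n=2^{-n}d_n$. If $x_i\ne0$, then for large $n$,
$$\operatorname{dist}(Ax,C)\ge d_n\epsilon_i|x_i|-2^{-n}d_n\|x\|>0.\qquad\square$$

**Lemma 2.6.** *Let $C$ be a closed convex cone in a Banach space $M$. If $C+E=M$ for some finite-dimensional subspace $E$, then $C$ is thick in $M$.*

*Proof.* The subspace $V=C-C$ has finite codimension. By summing absolutely convergent series, one sees that $V$ is complete in the stronger norm $\inf\{\|c\|+\|c'\|:v=c-c',\ c,c'\in C\}$. Thus $V$ is the range of a bounded operator between Banach spaces. Such a range is closed if it has finite codimension.

Write a basis of $E\cap V$ as $c_j-c_j'$ with $c_j,c_j'\in C$, and put $c=\sum_j(c_j+c_j')$. Then $E\cap V\subset C+\mathbb Rc$, so
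$$V=C+(E\cap V)=\bigcup_{n\ge1}(C-nc).$$
By Baire's theorem, $C$ has interior points in $V$. □

**Lemma 2.7.** *Assume that $N(k)$ is finite-dimensional for all $k\in K\setminus\{0\}$. Let $\Theta\subset K^+$ be a norm closed convex cone disjoint from $K^{+i}$. Then there is $\theta_0\in\Theta$ such that every member of $\Theta$ vanishes on the nonzero cone $K\cap\ker\theta_0$.*

*Proof.* Suppose that $\Theta$ contains linearly independent unit vectors $\theta_1,\theta_2,\dots$. Then $\sum_j2^{-j}\theta_j\in\Theta$ vanishes at some $k\in K\setminus\{0\}$. All the $\theta_j$ then belong to $N(k)$, a contradiction. So $\Theta$ is finite-dimensional. Let $\theta_0$ be the sum of a maximal linearly independent subset of $\Theta$. □

## 3. Necessary conditions

We begin with the geometry of an Isermann cone.

**Theorem 3.1.** *Let $K$ be an Isermann cone.*

(i) *If $M\subset Y$ is a closed subspace and $K\cap M\ne\{0\}$, then $K\cap M$ is thick in $M$.*

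(ii) *$N(k)$ is finite-dimensional for every $k\in K\setminus\{0\}$.*

*Proof.* (i) Fix a nonzero $k\in K\cap M$, and suppose that $K\cap M$ is not thick in $M$. We construct linearly independent vectors $y_n\in M$ such that $\|y_n-k\|<1/n$ and
$$L_n\cap K=\{0\},\qquad\text{where } L_n=\operatorname{span}\{y_1,\dots,y_n\}.$$

Start with $L_0=\{0\}$, and suppose that $L_n$ is given. The cone $K+L_n$ is closed, because $L_n$ is finite-dimensional and meets $K$ only at $0$. It does not contain $-k$, because $K$ is pointed. By Lemma 2.6 there is
$$w\in M\setminus(K+L_n+\mathbb Rk).$$
Put $y_{n+1}=k+\epsilon w$, with $\epsilon>0$ so small that $\|y_{n+1}-k\|<1/(n+1)$ and $-y_{n+1}\notin K+L_n$. By the choice of $w$, also $y_{n+1}\notin K+L_n$. Hence $y_{n+1}\notin L_n$ and $L_{n+1}\cap K=\{0\}$.

Apply Lemma 2.5 to $C=K$ and the vectors $y_n/\|y_n\|$. We obtain an operator on $\ell^2$ whose range contains every $y_n$ and meets $K$ only at $0$. Some $\theta\in K^{+i}$ therefore vanishes at every $y_n$. Then $\theta(k)=0$, a contradiction.

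(ii) Suppose that $\theta_1,\theta_2,\dots\in N(k)$ are linearly independent unit vectors, and put $\theta=\sum_j2^{-j}\theta_j$. Every $\theta_j$ vanishes on $K\cap\ker\theta$. By (i), this cone spans a subspace of finite codimension in $Y$, which is impossible. □

Next we show that the choice of $\ell^2$ and the absence of constraints in Definition 2.1 make no difference. Statement (ii) below is Stiemke's alternative ([22]), with no closure operation.

**Theorem 3.2.** *The following are equivalent:*

(i) *$K$ is an Isermann cone.*

(ii) *Every linear subspace $L\subset Y$, closed or not, with $L\cap K=\{0\}$ is annihilated by some $\theta\in K^{+i}$.*

(iii) *$Eff=PrEff$ whenever $X$ is a Banach space, $f:X\to Y$ is linear, and $S\subset X$ is a convex set for which every $W_a$ is the sum of a linear subspace and a finitely generated cone. This includes all generalized polyhedral sets $S$.*

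*Proof.* (i) ⇒ (ii). Let $M=\operatorname{cl}L$. Suppose first that $K\cap M\ne\{0\}$. By Theorem 3.1, this cone has interior points in its span $V$, which is closed and of finite codimension in $M$. Since $L$ is dense in $M$, we can choose a complement of $V$ inside $L$. The associated projection onto $V$ maps $L$ into $L\cap V$, so $L\cap V$ is dense in $V$. Hence $L$ meets $K\setminus\{0\}$, a contradiction. Thus $K\cap M=\{0\}$.

Now suppose that $\Theta=K^+\cap M^\perp=(K+M)^+$ is disjoint from $K^{+i}$. By Theorem 3.1(ii) and Lemma 2.7, all its members vanish at some $k\in K\setminus\{0\}$. By the separation theorem,
$$-k=\lim_{n\to\infty}(k_n+m_n)\qquad\text{with }k_n\in K,\ m_n\in M.$$
The operator $Ax=\sum_n2^{-n}(1+\|m_n\|)^{-1}x_nm_n$ maps $\ell^2$ into $M$. By (i), some $\theta\in K^{+i}$ vanishes at every $m_n$. This gives $-\theta(k)\ge0$, a contradiction.

(ii) ⇒ (iii). Let $a$ be efficient. Then $W=f(W_a)$ satisfies $W\cap(-K)=\{0\}$, and
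$$W=L+\mathbb R_+p_1+\dots+\mathbb R_+p_s$$
for some subspace $L$ and vectors $p_j$. We show by induction on $s$ that every such cone satisfies $W^+\cap K^{+i}\neq\emptyset$. The case $s=0$ is (ii).

Let $W'=L+\sum_{j<s}\mathbb R_+p_j$. If $(W'+\mathbb Rp_s)\cap(-K)=\{0\}$, apply the induction hypothesis with $L+\mathbb Rp_s$ in place of $L$. Otherwise $w+tp_s\in-K\setminus\{0\}$ for some $w\in W'$ and $t\in\mathbb R$, and necessarily $t<0$. Then $p_s\in W'+K$. So the functional given by the induction hypothesis for $W'$ belongs to $W^+$.

(iii) ⇒ (i) is immediate. □

We now determine the admissible constraint cones.

**Theorem 3.3.** *Let $\dim Y\ge2$ and let $T\subset Z$ be a closed convex cone. The following are equivalent:*

(i) *$Eff=PrEff$ for every linear problem* (ACVP) *with cones $K,T$ and with $X=\ell^2$.*

(ii) *The same holds for every Banach space $X$.*

(iii) *$K$ is an Isermann cone and $T$ is generalized polyhedral.*

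*Proof.* Theorem 3.2 gives (iii) ⇒ (ii), and (ii) ⇒ (i) is trivial. Assume (i). Taking $g=0$ shows that $K$ is an Isermann cone. Taking $g=-A$ and $a=0$ in Lemma 2.4, we see that
$$\text{all planar images of }A^{-1}(T)\text{ are closed, for every linear }A:\ell^2\to Z.\tag{3.1}$$

Let $Z_0=T\cap(-T)$. Suppose that $T$ contains a sequence of unit vectors $z_n$ which are linearly independent modulo $Z_0$, and let $Z_1$ be their closed span. At each point of $(T\cap Z_1)\setminus Z_0$, some member of $T^+$ is positive. Since $Z_1$ is separable, countably many members suffice. A convergent sum of positive multiples of them gives $\lambda\in T^+$ which is positive on all of $(T\cap Z_1)\setminus Z_0$.

Let $A$ be given by Lemma 2.5 for $(z_n)$ and $C=Z_0$. Then $S=A^{-1}(T)$ contains the standard basis vectors $e_n$, and $u=\lambda A$ is positive on $S\setminus\{0\}$. Since $0<u(e_n)\le2^{-n}\|\lambda\|$, the functional
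$$v(x)=-\sum_n n\,u(e_n)\,x_n$$
is continuous on $\ell^2$. The cone $(v,u)(S)$ contains $(-1,1/n)$ for every $n$, but it does not contain $(-1,0)$. This contradicts (3.1).

Hence $T-T=Z_0\oplus E$ with $E$ finite-dimensional, and $T=Z_0+(T\cap E)$. Apply (3.1) to an operator from $\ell^2$ onto $E$. By Lemma 2.3, $T\cap E$ is polyhedral. So $T$ is generalized polyhedral. □

The last theorem of this section concerns a fixed feasible set.

**Theorem 3.4.** *Let $S\subset X$ be closed and convex with nonempty interior. The following are equivalent:*

(i) *$Eff=PrEff$ for every linear $f:X\to\mathbb R^2$, with the ordering cone $\mathbb R^2_+$.*

(ii) *For every $a\in S$, the cone $W_a$ is a finite intersection of closed half-spaces.*

(iii) *$Eff=PrEff$ for every Isermann cone $K$ in a Banach space $Y$ and every linear $f:X\to Y$.*

*Proof.* Theorem 3.2 gives (ii) ⇒ (iii). Since $\mathbb R^2_+$ is an Isermann cone, (iii) implies (i). Assume (i). By Lemma 2.4, Lemma 2.3 applies to every $W_a$. Below, a *face* means a nonempty set of the form $F=\operatorname{argmin}_Su$ with $u\in X^*$.

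*Step 1. The closed affine hull of each face has finite codimension, and each $W_a^+$ is finite-dimensional.*

Let $a\in F=\operatorname{argmin}_Su$, and put
$$E=(F-a)^\perp,\qquad B=\{v\in X^*:u+v\in W_a^+,\ u-v\in W_a^+\}.$$
The set $B$ is symmetric, convex, weak\* closed and contained in $E$. It is bounded. Indeed, if $S$ contains the ball with centre $x_0$ and radius $r>0$, then $r\|u\pm v\|\le(u\pm v)(x_0-a)$ for $v\in B$, so $r\|v\|\le u(x_0-a)$.

Since $W_a\cap\ker u=\mathbb R_+(F-a)$, Lemma 2.3(i) shows that $B$ absorbs every point of $E$. By Baire's theorem, $B$ is the unit ball of an equivalent dual norm on $E=(X/\overline{\operatorname{span}}(F-a))^*$. This norm is polyhedral by Lemma 2.3(ii). So $\dim E<\infty$ by Lemma 2.2(i).

Any sequence of unit vectors $u_j\in W_a^+$ lies in the space $E$ associated with $u=\sum_j2^{-j}u_j$. Hence $W_a^+$ is finite-dimensional.

*Step 2. Every face is thick in $X$.*

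Suppose that $F_1=\operatorname{argmin}_Su_1$ is not thick, and choose $a_1\in F_1$. Assume that a face $F_n=\operatorname{argmin}_Su_n\subset F_1$ and a point $a_n\in F_n$ have been chosen. Then $F_n$ is not thick. By Step 1, it has empty interior in its closed affine hull.

The Bishop–Phelps theorem ([3]) says that the support points of a closed convex subset of a Banach space are dense in its boundary. Applied in the closed affine hull of $F_n$, it gives $a_{n+1}\in F_n$ and $v\in X^*$ with the following properties: $\|a_{n+1}-a_n\|<2^{-n}$, the functional $v$ is nonconstant on $F_n$, and $a_{n+1}$ minimizes $v$ over $F_n$.

By Lemma 2.3(i), $a_{n+1}$ minimizes $v+tu_n$ over $S$ for some $t$. Put $u_{n+1}=v+(t+1)u_n$. Its face $F_{n+1}$ contains $a_{n+1}$ and is contained in $F_n$.

The limit $a=\lim a_n$ lies in every $F_n$, so all the $u_n$ belong to $W_a^+$. But $u_{n+1}\notin\operatorname{span}\{u_1,\dots,u_n\}$, since $u_1,\dots,u_n$ are constant on $F_n$. This contradicts Step 1.

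*Step 3.* Fix $a\in S$. Let $u$ be the sum of a maximal linearly independent subset of $W_a^+$, and let $F=\operatorname{argmin}_Su$. All members of $W_a^+$ are constant on $F$. If $a\notin\operatorname{ri}F$, then $a$ minimizes over $F$ some functional which is nonconstant on $F$. Lemma 2.3(i) then gives a member of $W_a^+$ which is nonconstant on $F$, a contradiction.

Thus $a\in\operatorname{ri}F$, and $W_a$ contains the closed subspace $V=\mathbb R_+(F-a)$ of finite codimension. The image of $W_a$ in $X/V$ is polyhedral by Lemma 2.3(ii). Since $W_a$ is the preimage of this image, (ii) follows. □

## 4. Isermann's theorem for infinitely many criteria

We consider two conditions on the ordering cone.

**(P1)** For every $k\in K\setminus\{0\}$, the cone $K+\mathbb Rk$ is a finite intersection of closed half-spaces.

**(P2)** For every $\theta\in K^+\setminus K^{+i}$, the cone $K^++\mathbb R\theta$ is weak\* closed.

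Under (P1), each $N(k)$ with $k\ne0$ is finitely generated. By the bipolar theorem, (P2) is equivalent to
$$(K\cap\ker\theta)^+=K^++\mathbb R\theta\qquad\text{for all }\theta\in K^+\setminus K^{+i}.\tag{4.1}$$

For a feasible point $a$ of (ACVP) and a convex cone $N\subset K^+$, put
$$\Gamma(a,N)=\bigcup_{\lambda\in T^+,\ \mu\in N}\operatorname{epi}\big(\lambda g+\mu f-(\mu f)(a)\big)^*.$$
The assumption of [18, Proposition 4.1] is that $\Gamma(a,K^+)$ is closed. Under (P1) and (P2), it can be replaced by conditions which involve only finitely many criteria at a time. The proof combines a facial reduction step, in the spirit of [4], with the multiplier argument of [18].

**Theorem 4.1.** *Let $X$ be reflexive and let $K$ satisfy* (P1) *and* (P2). *Let $a$ be an efficient solution of* (ACVP). *If $\Gamma(a,N(k))$ is weak\* closed for every $k\in K\setminus\{0\}$, then $a$ is properly efficient.*

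*Proof.* Let $\Theta$ be the closed convex cone of all $\theta\in K^+$ such that $a$ minimizes $\theta f$ over $S$. Suppose that $\Theta\cap K^{+i}=\emptyset$. By Lemma 2.7 there is $\theta_0\in\Theta$ such that
$$\text{every member of }\Theta\text{ vanishes on }F:=K\cap\ker\theta_0\ne\{0\}.\tag{4.2}$$

Choose $k\in F\setminus\{0\}$ for which $\dim N(k)$ is least. For $k'\in F$ we have $N(k+k')=N(k)\cap\{k'\}^\perp$. By minimality, every member of $N(k)$ vanishes on $F$.

Let $V$ be the common kernel of the members of $N(k)$. Since $\theta_0\in N(k)$, we have $F=K\cap V$. By (P1), $V\subset K+\mathbb Rk$. So the closed convex set $F-k$ absorbs every point of $V$, and $k$ is an interior point of $F$ in $V$ by Baire's theorem.

The set $C=[f(S)-f(a)+K]\cap V$ is convex and contains $F$. Since $a$ is efficient, $C$ does not meet $-F\setminus\{0\}$. Separating $C$ from the interior of $-F$ in $V$, we obtain $\psi_0\in V^*$ with
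$$\psi_0\ge0\text{ on }C,\qquad\psi_0(k)>0.$$
Any continuous linear extension of $\psi_0$ to $Y$ belongs to $F^+$. Since $\theta_0$ vanishes on $V$, (4.1) gives an extension $\psi\in K^+$.

We claim that $a$ solves the scalar problem
$$\text{Minimize}\quad(\psi f)(x)\qquad\text{subject to}\quad g(x)\in-T,\quad f(x)-f(a)\in-(K+\mathbb Rk).\tag{4.3}$$
Let $x$ be feasible, say $f(x)-f(a)=-k_1+sk$ with $k_1\in K$. Then $0\le\theta_0(f(x)-f(a))=-\theta_0(k_1)$, so $k_1\in F$. Thus $f(x)-f(a)$ lies in $V$, and hence in $C$. This proves the claim.

Since $\psi f$ is continuous and convex, there is $u\in\partial(\psi f)(a)$ such that $u(x)\ge u(a)$ on the feasible set of (4.3). Apply Lemma 2.1 with $G=(g,f-f(a))$ and $P=T\times(K+\mathbb Rk)$. By the closedness assumption, $-(u,u(a))\in\Gamma(a,N(k))$. So there are $\lambda\in T^+$ and $\mu\in N(k)$ with
$$0\le u(x-a)+(\lambda g)(x)+\mu(f(x)-f(a))\qquad\text{for all }x\in X.$$
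For $x\in S$, the right side is at most $(\psi+\mu)(f(x)-f(a))$. Hence $\psi+\mu\in\Theta$. But $(\psi+\mu)(k)=\psi_0(k)>0$, contrary to (4.2). □

**Theorem 4.2.** *If $K$ satisfies* (P1) *and* (P2), *then $K$ is an Isermann cone. If every finite-dimensional section of $K$ is polyhedral, the converse also holds.*

*Proof.* Let $X=\ell^2$, let $g=0$ and let $f$ be linear. If the problem has an efficient solution, then $0$ is one. Under (P1), the cone
$$\Gamma(0,N(k))=\{\mu f:\mu\in N(k)\}\times\mathbb R_+$$
is finitely generated for $k\in K\setminus\{0\}$, and hence weak\* closed. Theorem 4.1 gives $\theta\in K^{+i}$ with $\theta f=0$. This proves the first assertion.

Conversely, let $K$ be an Isermann cone with polyhedral finite-dimensional sections. By Theorem 3.1, $K$ is thick in $Y$. Fix $e\in\operatorname{ri}K$.

To prove (P1), let $k\in K\setminus\{0\}$ and $W=K+\mathbb Rk$. For every finite-dimensional subspace $E$ containing $k$, the cone $W\cap E=(K\cap E)+\mathbb Rk$ is polyhedral. If $y\in\operatorname{cl}W$, then $y+te\in W$ for all $t>0$. Taking $E=\operatorname{span}\{k,e,y\}$, we get $y\in W$. So $W$ is closed.

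Consequently $W$ contains the common kernel $V$ of the members of $N(k)$, which has finite codimension by Theorem 3.1(ii). Choose a finite-dimensional subspace $E\ni k$ with $V+E=Y$. Then $W=V+(W\cap E)$, and (P1) follows.

To prove (4.1), let $\theta\in K^+\setminus K^{+i}$, $F=K\cap\ker\theta$ and $\psi\in F^+$. There are two cases.

If $\psi(k)=0$ for some $k\in F\setminus\{0\}$, then $\psi\ge0$ on $(K+\mathbb Rk)\cap\ker\theta=F+\mathbb Rk$. By (P1), Lemma 2.3(i) applies to $K+\mathbb Rk$. It gives $\psi+t\theta\in K^+$ for some $t$.

Otherwise $\ker\theta\cap\ker\psi$ meets $K$ only at $0$. By Theorem 3.2, $\alpha\theta+\beta\psi\in K^{+i}$ for some $\alpha,\beta\in\mathbb R$. Evaluation on $F\setminus\{0\}$ gives $\beta>0$. Again $\psi\in K^++\mathbb R\theta$. □

The following sufficient condition is easy to check. It is a conic version of property $(*)$ from the theory of polyhedral spaces ([11], [10]).

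**Corollary 4.1.** *Suppose that the ordering cone is $K=\{y\in Y:c_i(y)\ge0\text{ for all }i\in I\}$, where $(c_i)_{i\in I}$ is a bounded family in $Y^*$. Assume that for each $k\in K\setminus\{0\}$ there is $\delta>0$ such that $c_i(k)\ge\delta$ for all but finitely many $i$. Then $K$ satisfies* (P1) *and* (P2), *and so it is an Isermann cone.*

*Proof.* For $k\in K\setminus\{0\}$, the set $I(k)=\{i:c_i(k)=0\}$ is finite, and the remaining numbers $c_i(k)$ have a lower bound $\delta_k>0$. Hence
$$K+\mathbb Rk=\{y:c_i(y)\ge0\text{ for }i\in I(k)\},$$
which is (P1).

Let $\theta\in K^+\setminus K^{+i}$ and $F=K\cap\ker\theta$. Choose $k\in F\setminus\{0\}$ for which $I(k)$ has the fewest elements. Since $I(k+k')=I(k)\cap I(k')$ for $k'\in F\setminus\{0\}$, the cone $F$ lies in $V=\bigcap_{i\in I(k)}\ker c_i$. Write
$$K+\mathbb Rk=V+\mathbb R_+p_1+\dots+\mathbb R_+p_s\qquad\text{with }p_j\notin V.$$
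On this cone $\theta$ is nonnegative, and its zero set is $F+\mathbb Rk\subset V$. Thus $\theta=0$ on $V$, and $\theta(p_j)>0$ for all $j$.

So there is $\gamma>0$ such that every $y\in K$ can be written as $y=v+r$ with $v\in V$ and $\|r\|\le\gamma\theta(y)$. With $\beta=\sup_i\|c_i\|$, we have $c_i(v)\ge-\beta\gamma\theta(y)$ for all $i$. Therefore
$$v+\beta\gamma\delta_k^{-1}\theta(y)\,k\in K\cap V=F.$$
It follows that $\operatorname{dist}(y,F)\le\gamma'\theta(y)$ on $K$ for some constant $\gamma'$. Every $\psi\in F^+$ then satisfies $\psi+\gamma'\|\psi\|\theta\in K^+$, which proves (4.1). □

## 5. Characterization of isomorphically polyhedral spaces

Theorem 3.1 produces faces of finite codimension. The unit ball of a separable space has at most countably many thick faces of codimension one (compare [2, Lemma 3.1]). In higher codimension there may be uncountably many. The next proposition replaces counting by a compactness argument.

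**Proposition 5.1.** *If the unit sphere of a separable Banach space $Y$ is a union of convex sets which are thick in $Y$, then $Y$ is isomorphically polyhedral.*

*Proof.* Let $D$ be the set of functionals $u$ of norm one for which
$$F_u=\{y:\|y\|\le1,\ u(y)=1\}$$
is thick. A convex subset of the sphere can be separated from the open unit ball, so it lies in some $F_u$. By the hypothesis, $D$ is a boundary.

For each $u\in D$, choose a point $y_u$, a closed subspace $V_u$ of finite codimension and a positive integer $m_u$ such that
$$y_u+v\in F_u\qquad\text{whenever }v\in V_u,\ \|v\|\le1/m_u.$$
By separability, $D$ is a countable union of sets $D'$ on each of which $m_u$ has a constant value $m$ and $\|y_u-y_{u'}\|\le1/(8m)$ for all $u,u'\in D'$.

Let $u,u'\in D'$. Since $u'\le1$ on $F_u$, we have $u'(y_u)+m^{-1}\|u'|_{V_u}\|\le1$. Hence
$$\begin{aligned}\operatorname{dist}(u',V_u^\perp)=\|u'|_{V_u}\|&\le m\big[(1-u'(y_u))+(1-u(y_{u'}))\big]\\&=m\,(u-u')(y_u-y_{u'})\ \le\ \tfrac18\|u-u'\|.\end{aligned}\tag{5.1}$$

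Consider a nonempty subset of $D'$ of diameter at most $r>0$, and fix a point $u$ in it. By (5.1), the subset lies within distance $r/8$ of a bounded part of the finite-dimensional space $V_u^\perp$. It can therefore be divided into finitely many sets of diameter at most $r/2$. Starting with $r=2$ and repeating this division, we see that $D'$ is totally bounded. Lemma 2.2(iii) completes the proof. □

We can now prove the main result.

**Theorem 5.1.** *For a separable Banach space $Y\neq\{0\}$, the following are equivalent:*

(i) *$Y$ contains a normal Isermann cone.*

(ii) *$Y$ contains a bounded closed convex set $S$ with nonempty interior such that $Eff=PrEff$ on $S$ for every linear $f:Y\to\mathbb R^2$, with the ordering cone $\mathbb R_+^2$.*

(iii) *$Y$ is isomorphically polyhedral.*

*In this case the cone in* (i) *can be chosen with nonempty interior and a bounded base.*

*Proof.* (i) ⇒ (iii). We may assume that $\dim Y=\infty$. Let $K$ be a normal Isermann cone. By Theorem 3.1, $Y_0=K-K$ is closed and of finite codimension, and $K$ has an interior point $e$ in $Y_0$. By normality,
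$$B=(K-e)\cap(e-K)$$
is the unit ball of an equivalent norm on $Y_0$.

Let $y$ belong to the sphere of this norm. After replacing $y$ by $-y$ if necessary, $e-y$ is a boundary point of $K$ in $Y_0$. Choose a supporting hyperplane $M$ of $K$ in $Y_0$ which contains $e-y$ and a nonzero point of $K$. (If $y=e$, support $K$ at any nonzero boundary point.) By Theorem 3.1, $K\cap M$ is thick in $M$, and hence in $Y_0$.

Since $2e-K$ is a neighbourhood of $0$ in $Y_0$, the convex set $F=K\cap M\cap(2e-K)$ is also thick. The set $e-F$ lies in the sphere and contains $y$. By Proposition 5.1, $Y_0$ is isomorphically polyhedral. So is $Y$, which is isomorphic to $Y_0\oplus_\infty\ell_\infty^d$ for some finite $d$.

(ii) ⇒ (iii). We may assume that $0\in\operatorname{int}S$. Let $E\subset Y$ be a finite-dimensional subspace. By Theorem 3.4, the cone of feasible directions of $S\cap E$ at any point $a$ is finitely generated. So $(S\cap E)-a$ coincides with that cone near the origin, and no point near $a$ other than $a$ is extreme. By compactness, $S\cap E$ has finitely many extreme points. Hence $S\cap(-S)$ is the unit ball of an equivalent polyhedral norm.

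(iii) ⇒ (i) and (ii). Give $Y$ a polyhedral norm. By Lemma 2.2(ii) it has a boundary $\{h_n:n\ge1\}$, where repetitions are allowed. As in Fonf ([7]), we pass to the functionals $(1+1/n)h_n$. Choose $\sigma\in Y^*$ with $\|\sigma\|>2$, and put
$$c_n=\sigma-(1+1/n)h_n,\qquad K=\{y:c_n(y)\ge0\text{ for all }n\}.$$

The cone $K$ contains the nonempty open set $\{y:\sigma(y)>2\|y\|\}$. If $k\in K\setminus\{0\}$, choosing $n$ with $h_n(k)=\|k\|$ gives $\sigma(k)>\|k\|$. Thus $K$ is a normal ordering cone with the bounded base $K\cap\{\sigma=1\}$. Moreover,
$$\liminf_{n\to\infty}c_n(k)\ge\sigma(k)-\|k\|>0.$$
By Corollary 4.1, $K$ is an Isermann cone.

Similarly, $S=\{y:(1+1/n)h_n(y)\le1\text{ for all }n\}$ contains the ball of radius $1/2$, and every $a\in S$ satisfies $\|a\|<1$. Near $a$, all but finitely many of the defining inequalities therefore hold automatically. So $W_a$ is a finite intersection of closed half-spaces, and Theorem 3.4 gives (ii). □

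Separability is not needed for the following consequences.

**Corollary 5.1.** *If $Y$ contains a normal Isermann cone, then every separable closed subspace of $Y$ is isomorphically polyhedral. In particular, every infinite-dimensional closed subspace of $Y$ contains an isomorphic copy of $c_0$.*

*Proof.* Enlarge the given separable subspace to a separable closed subspace $Y_1$ containing a nonzero point of the cone $K$. Then $K\cap Y_1$ is a normal Isermann cone in $Y_1$. Apply Theorem 5.1 and Lemma 2.2(ii). □

Hence there is no normal Isermann cone in an infinite-dimensional reflexive space. There is also none in a space containing $\ell^1$, such as $L^1[0,1]$, $L^\infty[0,1]$ or $C[0,1]$.

**Corollary 5.2.** *Let $\dim Y\ge2$. Assume either that $K$ is normal and $Y$ contains no isomorphic copy of $c_0$, or that $Y$ is a Banach lattice and the ordering cone $K$ is its positive cone. Then $Eff=PrEff$ for all linear problems* (ACVP) *with cones $K,T$ if and only if $\dim Y<\infty$ and $T$ is generalized polyhedral.*

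*Proof.* By Theorem 3.3, it suffices to show that $K$ is an Isermann cone exactly when $\dim Y<\infty$. If $\dim Y<\infty$, then a compact base of $K$ can be strictly separated from any subspace disjoint from it. So $K$ is an Isermann cone.

Let $\dim Y=\infty$. The first case follows from Corollary 5.1. In the second case, $Y$ contains pairwise disjoint nonzero positive elements $y_0,y_1,y_2,\dots$. The closed span $M$ of $y_0$ and the vectors $y_{2n-1}-y_{2n}$, $n\geq 1$, is infinite-dimensional, while $K\cap M=\mathbb R_+y_0$. By Theorem 3.1, $K$ is not an Isermann cone. □

## 6. Examples

The first example shows that the closedness condition of [18] cannot cover all linear problems when there are infinitely many criteria.

**Example 6.1.** Let $K$ be any ordering cone in an infinite-dimensional space $Y$, and let $\theta\in K^{+i}$. Choose an injective compact operator $f:\ell^2\to\ker\theta$, and let $g=0$. Then
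$$\Gamma(0,K^+)=f^*(K^+)\times\mathbb R_+,$$
where $f^*$ denotes the adjoint of $f$. Since $f^{-1}(K)=\{0\}$, the cone $f^*(K^+)$ is dense in $\ell^2$. It is not all of $\ell^2$, since $f^*$ is compact. Thus $\Gamma(0,K^+)$ is not closed. In contrast, if $K$ satisfies (P1), then all the cones $\Gamma(0,N(k))$ in Theorem 4.1 are closed.

Next we show that a small change of the criteria can restore Isermann's theorem, and that normality cannot be omitted from Theorem 5.1.

**Example 6.2.** Let $K$ be an ordering cone in a separable space $Y$. We can write $K=\{y:u_n(y)\ge0\text{ for all }n\}$. After scaling, we may assume that $(u_n)$ is bounded and tends to $0$ in the weak\* topology. Put $\sigma=\sum_{n\geq 1}2^{-n}u_n$ and, for $\epsilon>0$,
$$K_\epsilon=\{y:u_n(y)+\epsilon\sigma(y)\ge0\text{ for all }n\}.$$
Summing these inequalities with weights $2^{-n}$ shows that $\sigma\ge0$ on $K_\epsilon$. If $y\in K_\epsilon$ and $\sigma(y)=0$, then all $u_n(y)$ vanish, so $y=0$. Hence $u_n(k)+\epsilon\sigma(k)\to\epsilon\sigma(k)>0$ for each $k\in K_\epsilon\setminus\{0\}$. By Corollary 4.1, every $K_\epsilon$ is an Isermann cone. These cones decrease to $K$ as $\epsilon\downarrow0$.

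Let $Y=c_0$ and let the $u_n$ be the coordinate functionals. If $y,\,z-y\in K_\epsilon$, then $-\epsilon\sigma(z)\le y_n\le z_n+\epsilon\sigma(z)$ for all $n$, so $K_\epsilon$ is normal. Isermann's theorem thus holds for each $K_\epsilon$, although it fails for $K$ by Corollary 5.2. For $Y=\ell^2$, none of the cones $K_\epsilon$ is normal, by Corollary 5.1.

Condition (P1) alone is not sufficient.

**Example 6.3.** In $Y=\mathbb R\times\mathbb R\times c_0$, let
$$K=\{(t,s,x):0\le s\le t,\ \ |x_n|\le2t\text{ and }|x_n|\le t+ns\text{ for all }n\}.$$
Near each of its nonzero points, $K$ is described by finitely many of these inequalities, because $x_n\to0$. So (P1) holds.

Put $\theta(t,s,x)=s$ and $\psi(t,s,x)=\sum_nn^{-2}(t-x_n)$. Then $\psi$ is positive at each nonzero point of $K\cap\ker\theta$. Hence $L=\ker\theta\cap\ker\psi$ meets $K$ only at $0$. A strictly positive functional vanishing on $L$ would be a positive multiple of $\psi+\tau\theta$ for some $\tau\in\mathbb R$.

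Consider the point of $K$ with $t=1$, $s=1/m$, $x_n=1+n/m$ for $n\le m$, and $x_n=0$ for $n>m$. At this point,
$$\psi+\tau\theta\le\frac1m\Big(1+\tau-\sum_{n\le m}\frac1n\Big),$$
which is negative for large $m$. By Theorem 3.2, $K$ is not an Isermann cone.

Finally, the assumption that $S$ has interior points is needed in Theorems 3.4 and 5.1.

**Example 6.4.** Let $S$ be the closed convex hull of $\{\pm2^{-n}e_n:n\ge1\}$ in $\ell^2$. This set is compact and has dense span. Let $f:\ell^2\to\mathbb R^p$ be linear. Finitely many of the vectors $\pm2^{-n}f(e_n)$ have a convex hull which is a neighbourhood of $0$ in $f(\ell^2)$, and these vectors tend to $0$. Hence $f(S)$ is a polytope.

By Isermann's theorem, $Eff=PrEff$ on $S$ for every such $f$, with the ordering cone $\mathbb R^p_+$. However, $W_0$ is a proper dense subspace of $\ell^2$, and $\ell^2$ is not isomorphically polyhedral.
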